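\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\la}{\lambda}

\begin{document}

\title{A direct proof of the R\'enyi entropy power inequality\\
of order $r\in(0,1)$ for log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using an average of two Knothe maps and the inequalities of H\"older and Chebyshev, we give a short proof of the R\'enyi entropy power inequality of Marsiglietti and Melbourne for independent log-concave random vectors and orders $r\in(0,1)$. The proof yields their exponent in every dimension, and it involves no R\'enyi entropy of order other than $r$.
\end{abstract}

\section{Introduction}

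Let $r>0$, $r\neq1$. If a random vector $X$ in $\R^n$ has density $f$, its R\'enyi entropy \cite{Ren61} and its R\'enyi entropy power of order $r$ are
\begin{equation}
h_r(X)=\frac1{1-r}\log\int_{\R^n}f^r,
\qquad
N_r(X)=e^{\frac2n h_r(X)}=\left(\int_{\R^n}f^r\right)^{\frac{2}{n(1-r)}}.
\end{equation}
The limiting case $r=1$ is that of Shannon's entropy, where the entropy power inequality (EPI) of Shannon and Stam \cite{Sha48,Sta59} gives $N_1(X+Y)\ge N_1(X)+N_1(Y)$ for independent $X$ and $Y$.

Extensions to other orders have been built on Young's convolution inequality with its sharp constant, whose entropic form is due to Dembo, Cover, and Thomas \cite{DCT91}. For $r>1$, Bobkov and Chistyakov \cite{BC15} proved the EPI up to a multiplicative constant, later improved by Ram and Sason \cite{RS16}. Bobkov and Marsiglietti \cite{BM17} proved it for a power of $N_r$, and Li \cite{Li18} lowered that power. For $r<1$ and arbitrary densities, there is no inequality of Bobkov--Chistyakov type with a constant depending only on $r$ \cite{LMM19}. For log-concave densities, Marsiglietti and Melbourne obtained the following theorem, which is the subject of this note.

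\begin{theorem}[{\cite[Theorem 1]{MM19}}]\label{main}
If $0<r<1$, and $X$ and $Y$ are independent random vectors in $\R^n$ with log-concave densities, then
\begin{equation}\label{eq:main}
N_r^\alpha(X+Y)\ge N_r^\alpha(X)+N_r^\alpha(Y)
\end{equation}
holds with
\begin{equation}\label{eq:alpha}
\alpha=\frac{(1-r)\log2}{(1+r)\log(1+r)-r\log(4r)}.
\end{equation}
\end{theorem}

Note that $\alpha>0$, because $(1+r)^{1+r}>(1+r)^{2r}\ge(4r)^r$. Wu and Li \cite{WL26} have recently shown that no smaller exponent works in all dimensions.

The earlier proofs known to us have three stages. First, the sharp reverse Young inequality of Brascamp and Lieb \cite{BL76} bounds $N_r(X+Y)$ from below in terms of $N_p(X)$ and $N_q(Y)$, for two auxiliary orders $p,q>r$. Second, a comparison theorem of Fradelizi, Madiman, and Wang \cite{FMW16} brings these orders back to $r$. Third, the exponent is found by maximizing a quotient, whose monotonicity is deduced from that of the quotients of first and second derivatives \cite[Lemma 8]{MM19}, \cite{Li18}. In \cite{MM19} the first two stages rest on quoted theorems. The work closest to ours is that of Rioul \cite{Rio18,Rio20}. He proves each of those two theorems by its own transport argument, the first by way of relative and conditional R\'enyi entropies, and refers to \cite{Li18,MM19} for the third stage.

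Two observations shorten this route. The first concerns the change of variables in Barthe's proof of Young's inequality \cite{Bar98}, which also underlies \cite{Rio18,Rio20}. The maps used there need not transport any prescribed measure: a pointwise inequality for their Jacobians is enough. For a log-concave density $f$, an average of the Knothe maps of $f$ and of $f^r/\int f^r$ satisfies the required inequality (Lemma~\ref{lem:average}). One computation then replaces the first two stages, and the auxiliary orders, the Young constants and the comparison theorem all drop out. Averaging transport maps is itself a familiar device. It is McCann's displacement interpolation \cite{McC97}, and Rioul uses it to prove the comparison theorem.

The second observation is that the third stage is an instance of Chebyshev's sum inequality (Lemma~\ref{lem:cheb}), so that nothing has to be maximized.

\section{Preliminaries}

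A density $f$ on $\R^n$ is log-concave when $f(\la x+(1-\la)y)\ge f(x)^\la f(y)^{1-\la}$ for all $x,y\in\R^n$ and $0<\la<1$. It then satisfies $f(x)\le Ce^{-c|x|}$ for some $C,c>0$ (see, e.g., \cite[Chapter 2]{BGVV14}), so $f$ is bounded and $0<\int f^r<\infty$. The boundary of the convex set $\{f>0\}$ is a null set. We redefine $f$ to be $0$ there, which preserves log-concavity, and so we always assume that $\{f>0\}$ is open.

For $s>0$, we write $\gamma_s(x)=s^{-n/2}e^{-\pi|x|^2/s}$. This is a probability density on $\R^n$.

\begin{definition}
A Borel map $S=(S_1,\dots,S_n)\colon\R^n\to\R^n$ is called triangular if each $S_i$ depends only on $x_1,\dots,x_i$ and is non-decreasing in $x_i$. The derivatives $\partial_iS_i\ge0$ then exist almost everywhere, and we put $J_S=\prod_{i=1}^n\partial_iS_i$.
\end{definition}

We use two classical facts about these maps: the substitution rule, and the construction of Knothe \cite{Kno57} and Rosenblatt \cite{Ros52} (see also \cite{BKM05}). Neither requires smoothness. Their proofs are recalled in the appendix.

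\begin{lemma}\label{lem:knothe}
{\rm(i)} If $S$ is triangular and $F\ge0$ is Borel, then $\int F(S)\,J_S\le\int F$.

{\rm(ii)} For every Borel probability density $p$ on $\R^n$ and every $s>0$, there is a triangular map $S$ such that $p(S)\,J_S=\gamma_s$ almost everywhere.
\end{lemma}

The value of $\alpha$ will come from the function
\begin{equation}
\kappa(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{k\ge1}c_kt^{2k},
\qquad c_k=\frac1{2k(2k-1)},
\end{equation}
defined for $|t|\le1$. It satisfies $\kappa(1)=\log 2$.

\begin{lemma}\label{lem:cheb}
For $\rho,t\in[-1,1]$, we have $\kappa(1)\kappa(\rho t)\ge\kappa(\rho)\kappa(t)$.
\end{lemma}

\begin{proof}
The difference of the two sides is $\sum_{j<k}c_jc_k(\rho^{2j}-\rho^{2k})(t^{2j}-t^{2k})\ge0$.
\end{proof}

This is the usual proof of Chebyshev's sum inequality. The lemma is known in coding theory, where it says that the capacity in bits of a cascade of two binary symmetric channels is at least the product of their capacities (see \cite{WZ73,LH06}).

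\section{Proof of Theorem \ref{main}}

Let $f$ and $g$ be the densities of $X$ and $Y$. Fix $\la,\mu>0$ with $\la+\mu=1$, to be chosen at the end, and put
\begin{equation}\label{eq:ab}
a=\la+r\mu=r+(1-r)\la,\qquad b=\mu+r\la=r+(1-r)\mu.
\end{equation}
We start by constructing the maps to be used in the change of variables.

\begin{lemma}\label{lem:average}
For log-concave densities $f$ and $g$, there are triangular maps $S$ and $T$ such that, for almost every $x$,
\begin{align}
f(S(x))^r\,J_S(x)^a&\ge\left(\frac{a^a}{\la^a\,r^{2r\mu}}\right)^{\frac n2}\left(\int f^r\right)^{\la}e^{-\pi|x|^2/\la},\label{eq:S}\\
g(T(x))^r\,J_T(x)^b&\ge\left(\frac{b^b}{\mu^b\,r^{2r\la}}\right)^{\frac n2}\left(\int g^r\right)^{\mu}e^{-\pi|x|^2/\mu}.\label{eq:T}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:knothe}(ii), there are triangular maps $P$ and $Q$ with
\[
f(P)^rJ_P=\gamma_{\la a}\int f^r,\qquad f(Q)J_Q=\gamma_{\la a}
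\]
almost everywhere. Take $S=\la P+\mu Q$. Log-concavity of $f$, and the arithmetic-geometric mean inequality for $\partial_iP_i$ and $\partial_iQ_i/r$ with weights $\la/a$ and $r\mu/a$, give
\[
f(S)^r\ge f(P)^{r\la}f(Q)^{r\mu},
\qquad
\left(\frac{\partial_iS_i}{a}\right)^a\ge(\partial_iP_i)^\la\left(\frac{\partial_iQ_i}{r}\right)^{r\mu}\quad(1\le i\le n).
\]
The product of these $n+1$ inequalities is
\[
f(S)^rJ_S^a\ge\left(\frac{a^a}{r^{r\mu}}\right)^n\big(f(P)^rJ_P\big)^\la\big(f(Q)J_Q\big)^{r\mu}
=\left(\frac{a^a}{r^{r\mu}}\right)^n\left(\int f^r\right)^\la\gamma_{\la a}^{\,a},
\]
which is \eqref{eq:S}. Replacing $f$ by $g$ and exchanging $\la$ with $\mu$ gives \eqref{eq:T}.
\end{proof}

These maps lead to a multiplicative form of \eqref{eq:main}. In different notation, it is \cite[Theorem 9]{MM19}.

\begin{theorem}\label{thm:mult}
Let $0<r<1$, let $f,g$ be log-concave densities on $\R^n$, and let $\la,\mu,a,b$ be as above. Then
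\begin{equation}\label{eq:mult}
\int(f\star g)^r\ge K^{\frac n2}\left(\int f^r\right)^\la\left(\int g^r\right)^\mu,
\qquad K=\frac{a^ab^b}{r^r\,(\la^\la\mu^\mu)^{1-r}}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\varphi=f\star g$ and $I=\int\varphi^r$, and take $S,T$ from Lemma \ref{lem:average}. For $u,v\in\R^n$, we evaluate $S$ and $J_S$ at $\la u+v$, and $T$ and $J_T$ at $\mu u-v$. The linear map $(u,v)\mapsto(\la u+v,\mu u-v)$ preserves Lebesgue measure. The function $\varphi$ is bounded, and $\varphi(x+y)>0$ whenever $f(x)g(y)>0$, since $\{f>0\}$ and $\{g>0\}$ are open. By \eqref{eq:S} and \eqref{eq:T}, we therefore have $0<\varphi(S+T)<\infty$ for almost every $(u,v)$.

We bound $I$ in two ways. Lemma \ref{lem:knothe}(i), applied in $x$ and in $y$, gives
\begin{equation}\label{eq:first}
I=\iint_{f(x)g(y)>0}\varphi(x+y)^{r-1}f(x)g(y)\,dx\,dy
\ge\iint\varphi(S+T)^{r-1}f(S)\,g(T)\,J_SJ_T\,du\,dv.
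\end{equation}
Next, for fixed $v$ the map $u\mapsto S+T$ is triangular, with Jacobian $\prod_i(\la\,\partial_iS_i+\mu\,\partial_iT_i)\ge J_S^\la J_T^\mu$. Apply Lemma \ref{lem:knothe}(i) to this map, and average over $v$ with the density $w=\gamma_{r\la\mu}$:
\begin{equation}\label{eq:second}
I\ge\iint\varphi(S+T)^r\,J_S^\la J_T^\mu\,w(v)\,du\,dv.
\end{equation}
Multiply the $r$-th power of \eqref{eq:first} by the $(1-r)$-th power of \eqref{eq:second}, and use H\"older's inequality. The powers of $\varphi$ cancel, and by \eqref{eq:ab} we are left with
\begin{equation}\label{eq:key}
I\ge\iint f(S)^rJ_S^a\;g(T)^rJ_T^b\;w(v)^{1-r}\,du\,dv.
\end{equation}
Now insert \eqref{eq:S} and \eqref{eq:T}. The product of their Gaussian factors is
\[
e^{-\pi|\la u+v|^2/\la}\,e^{-\pi|\mu u-v|^2/\mu}
=e^{-\pi|u|^2}\,e^{-\pi|v|^2/(\la\mu)}
=(r\la\mu)^{\frac{rn}2}\,\gamma_1(u)\,w(v)^r.
\]
Since $\gamma_1(u)w(v)$ has integral $1$, we obtain
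\[
I\ge\left(\frac{a^ab^b\,(r\la\mu)^r}{\la^a\mu^b\,r^{2r}}\right)^{\frac n2}\left(\int f^r\right)^\la\left(\int g^r\right)^\mu,
\]
and the fraction equals $K$ by \eqref{eq:ab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $t=\la-\mu$ and $\rho=\frac{1-r}{1+r}$, so that
\[
(\la,\mu)=\tfrac12(1+t,\,1-t),\qquad
(1,r)=\tfrac{1+r}2(1+\rho,\,1-\rho),\qquad
(a,b)=\tfrac{1+r}2(1+\rho t,\,1-\rho t).
\]
Write $H=-\log(\la^\la\mu^\mu)$. Summing $x\log x$ over each of the three pairs gives
\[
H=\log2-\kappa(t),\qquad
\frac{r\log r}{1+r}=\log\frac{1+r}2+\kappa(\rho),\qquad
\frac{\log(a^ab^b)}{1+r}=\log\frac{1+r}2+\kappa(\rho t).
\]
By the first identity, Lemma \ref{lem:cheb} reads $\kappa(\rho)-\kappa(\rho t)\le\kappa(\rho)H/\log2$. Hence
\begin{align*}
\log K&=(1-r)H-(1+r)\big(\kappa(\rho)-\kappa(\rho t)\big)\\
&\ge\frac{(1-r)\log2-(1+r)\kappa(\rho)}{\log2}\,H
=\frac{(1+r)\log(1+r)-r\log(4r)}{\log2}\,H
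=\frac{1-r}{\alpha}\,H.
\end{align*}
By independence, $X+Y$ has density $f\star g$. Raising \eqref{eq:mult} to the power $\frac{2\alpha}{n(1-r)}$ thus yields
\[
N_r^\alpha(X+Y)\ge e^H\,N_r^{\alpha\la}(X)\,N_r^{\alpha\mu}(Y)
=\left(\frac{N_r^\alpha(X)}{\la}\right)^\la\left(\frac{N_r^\alpha(Y)}{\mu}\right)^\mu.
\]
As in \cite{BM17,Li18,MM19}, choose $\la$ and $\mu$ proportional to $N_r^\alpha(X)$ and $N_r^\alpha(Y)$. Both fractions are then equal to $N_r^\alpha(X)+N_r^\alpha(Y)$, and \eqref{eq:main} follows.
\end{proof}

\section{Concluding Remarks}

The derivation of \eqref{eq:key} is the part of the proof that is adapted from Barthe \cite{Bar98}. If $S$ and $T$ are taken instead to transport Gaussians to the densities proportional to $f^{r/a}$ and $g^{r/b}$, it leads to the reverse Young inequality with $p=r/a$ and $q=r/b$. That choice is what brings the auxiliary orders into the earlier proofs, and with them the need for a comparison theorem.

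Lemma \ref{lem:cheb} also applies to orders above $1$. The quotient maximized in the proof of \cite[Theorem 2.1]{Li18} at order $1/r>1$ is, in our notation,
\[
\frac{r\log r-\log(a^ab^b)}{(1-r)H}=\frac{\kappa(\rho)-\kappa(\rho t)}{\rho\,(\kappa(1)-\kappa(t))},
\]
and the lemma says exactly that it is largest at $t=0$.

\appendix
\section{Proof of Lemma \ref{lem:knothe}}

By monotonicity, the existence and the value of $\partial_iS_i$ are determined by rational increments. Thus $\partial_iS_i$, set equal to $0$ where there is no finite derivative, is a Borel function of $x_1,\dots,x_i$.

\begin{proof}[Proof of {\rm(i)}]
Let $n=1$. The preimage under $S$ of an interval $E$ is an interval, and for $c<d$ in this preimage, $\int_c^dS'\le S(d)-S(c)\le|E|$. The image of the measure $S'(x)\,dx$ under $S$ is therefore at most Lebesgue measure on intervals, hence on open sets, and hence on all Borel sets. This is (i). For $n>1$, apply the one-dimensional case successively in $x_n,x_{n-1},\dots,x_1$.
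\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Let $n=1$, let $\Phi$ and $\Gamma$ be the distribution functions of $p$ and $\gamma_s$, and put
\[
S(x)=\min\{y:\Phi(y)\ge\Gamma(x)\}.
\]
Then $S$ is non-decreasing, $\Phi\circ S=\Gamma$, and $S$ pushes $\gamma_s$ forward to $p$. In particular, for almost every $x$ the point $S(x)$ avoids the null set on which $\Phi'=p$ fails. The chain rule gives $p(S)S'=\gamma_s$ almost everywhere.

For $n>1$, write $x=(x',x_n)$, and let $\bar p(y')=\int p(y',y_n)\,dy_n$, redefined as $0$ on the null set where the integral is infinite. By induction, there is a triangular map $\bar S$ of $\R^{n-1}$ such that $\bar p(\bar S)J_{\bar S}$ equals the $(n-1)$-dimensional density $\gamma_s$ almost everywhere. So $\bar p(\bar S(x'))>0$ for almost every $x'$. For these $x'$, let $S_n(x',\cdot)$ be the one-dimensional map associated above with the density $p(\bar S(x'),\cdot)/\bar p(\bar S(x'))$. For the other $x'$, let $S_n(x',\cdot)=0$. The explicit formula for the one-dimensional map shows that $S_n$ is Borel. Then $S=(\bar S,S_n)$ is triangular, and almost everywhere
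\[
p(S)\,J_S=\bar p(\bar S)\,J_{\bar S}\cdot\frac{p(\bar S,S_n)}{\bar p(\bar S)}\,\partial_nS_n=\gamma_s(x')\,\gamma_s(x_n)=\gamma_s(x).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar98} F.~Barthe. Optimal Young's inequality and its converse: a simple proof. \emph{Geom. Funct. Anal.}, 8(2):234--242, 1998.

\bibitem{BC15} S.~G. Bobkov and G.~P. Chistyakov. Entropy power inequality for the R\'enyi entropy. \emph{IEEE Trans. Inform. Theory}, 61(2):708--714, 2015.

\bibitem{BM17} S.~G. Bobkov and A.~Marsiglietti. Variants of the entropy power inequality. \emph{IEEE Trans. Inform. Theory}, 63(12):7747--7752, 2017.

\bibitem{BKM05} V.~I. Bogachev, A.~V. Kolesnikov, and K.~V. Medvedev. Triangular transformations of measures. \emph{Mat. Sb.}, 196(3):3--30, 2005.

\bibitem{BL76} H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.}, 20:151--173, 1976.

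\bibitem{BGVV14} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem{DCT91} A.~Dembo, T.~M. Cover, and J.~A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory}, 37(6):1501--1518, 1991.

\bibitem{FMW16} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem{Kno57} H.~Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 4:39--52, 1957.

\bibitem{LH06} I.~Land and J.~Huber. Information combining. \emph{Found. Trends Commun. Inf. Theory}, 3(3):227--330, 2006.

\bibitem{Li18} J.~Li. R\'enyi entropy power inequality and a reverse. \emph{Studia Math.}, 242:303--319, 2018. Numbering as in arXiv:1704.02634.

\bibitem{LMM19} J.~Li, A.~Marsiglietti, and J.~Melbourne. Further investigations of R\'enyi entropy power inequalities and an entropic characterization of $s$-concave densities. arXiv:1901.10616, 2019.

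\bibitem{MM19} A.~Marsiglietti and J.~Melbourne. On the entropy power inequality for the R\'enyi entropy of order $[0,1]$. \emph{IEEE Trans. Inform. Theory}, 65(3):1387--1396, 2019. arXiv:1710.00800.

\bibitem{McC97} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128(1):153--179, 1997.

\bibitem{RS16} E.~Ram and I.~Sason. On R\'enyi entropy power inequalities. \emph{IEEE Trans. Inform. Theory}, 62(12):6800--6815, 2016.

\bibitem{Ren61} A.~R\'enyi. On measures of entropy and information. In \emph{Proc. 4th Berkeley Sympos. Math. Statist. and Prob.}, volume~I, pages 547--561, 1961.

\bibitem{Rio18} O.~Rioul. R\'enyi entropy power inequalities via normal transport and rotation. \emph{Entropy}, 20(9):641, 2018.

\bibitem{Rio20} O.~Rioul. R\'enyi entropy power and normal transport. In \emph{Proc. Int. Symp. Information Theory and Its Applications}, 2020. arXiv:1902.06120.

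\bibitem{Ros52} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23(3):470--472, 1952.

\bibitem{Sha48} C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.}, 27:379--423, 623--656, 1948.

\bibitem{Sta59} A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2:101--112, 1959.

\bibitem{WL26} H.~Wu and Y.~Li. Dimension-uniform sharpness in R\'enyi entropy power inequalities. arXiv:2612.24538, 2026.

\bibitem{WZ73} A.~D. Wyner and J.~Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. \emph{IEEE Trans. Inform. Theory}, 19(6):769--772, 1973.

\end{thebibliography}

\end{document}
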